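# Policy iteration with corner solutions: an exponential lower bound for entmax network loading and a polylogarithmic alternative

Claude

*Autonomous unpublished manuscript*

## Short summary

Yao & Zhang (2026) load the perturbed utility Markovian choice model (PUMCM) by modified policy iteration (MPI) and prove global convergence, even with corner solutions. This paper shows that their guarantee cannot be upgraded to a polynomial bound. For every $\alpha\in(1,2]$, we construct networks with $O(n)$ nodes, self-loops, bounded costs and values, and the unit-scale $\alpha$-entmax surplus at every node. Started from a specified proper policy, MPI still has error at least one after $2^n$ iterations. This holds at every fixed evaluation depth, including exact evaluation. The networks satisfy strict stage negativity with margin $\eta=2^{-O(n)}$, and an exponentially small margin is necessary.

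The obstacle is the shape of the corner. For every $q\ge1$, we give a smooth surplus with exact zeros under which exact policy iteration reaches a fixed accuracy in $O(\log^{1+1/q}(1/\eta))$ iterations, on all networks with bounded initial values and out-degrees. In the worst case, $\Omega(\log(1/\eta))$ iterations are needed for any symmetric surplus whose choice probability is convex near its corner.

**Keywords:** corner solutions; entmax; lower bound; modified policy iteration; network loading.

## 1 Introduction

Markovian traffic assignment solves a Bellman equation each time the network is loaded (Baillon & Cominetti, 2008). In recursive logit, every link receives positive probability (Fosgerau et al., 2013). Yao & Zhang (2026) allow a general convex surplus, so that sparsemax (Martins & Astudillo, 2016) and $\alpha$-entmax (Peters et al., 2019) can leave poor links unused. Their Theorem 14 proves that MPI (Puterman & Shin, 1978) converges from every proper policy, with a local linear rate. In their experiments, corner solutions add little computational effort.

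Two questions remain. First, how long can MPI run before the local rate applies? For discounted regularized problems, global linear and local quadratic rates are known, with constants that depend on the discount (Geist et al., 2019; Cen et al., 2022; Li et al., 2023). For unregularized policy iteration, exponential examples exist with stochastic transitions (Fearnley, 2010; Hollanders et al., 2012), and recently for deterministic discounted and average-reward problems (Zhong & Ye, 2026). Newton's method also has exponential examples on positive polynomial systems (Esparza et al., 2010).

These results do not settle the question for PUMCM. Transferring an unregularized example by continuity requires a perturbation that is negligible relative to the utility gaps. Moreover, without the perturbation, network loading is a deterministic shortest path problem. There, policy iteration dominates Bellman–Ford and reaches the optimal values within one iteration per node.

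Second, if corner solutions do slow the algorithm, can another surplus keep the exact zeros at a lower price?

This paper answers both questions, with three contributions.

1. *Exponential lower bound for entmax.* For each $\alpha\in(1,2]$, MPI can need exponentially many iterations in the number of nodes, at every fixed depth. The example has deterministic transitions, one fixed perturbation scale and bounded values. It uses self-loops, a chosen initial policy and an exponentially small margin $\eta$. To our knowledge, it is the first exponential bound for regularized policy iteration with exact evaluation at a fixed scale and bounded values.
2. *A surplus with inexpensive corners.* We give smooth surpluses with exact zeros for which exact policy iteration is polylogarithmic in $1/\eta$, given bounded initial values and out-degrees. The bound does not involve the number of nodes.
3. *A nearly matching lower bound.* A logarithmic dependence on $1/\eta$ is unavoidable for symmetric surpluses whose choice probability is convex near the corner.

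The counter behind the first result uses a ladder of choice and averaging nodes, in the spirit of Melekopoglou & Condon (1994). Distracting a node from a large but well-hidden improvement is an idea of Friedmann (2009) and Fearnley (2010). The new ingredient is that an entmax corner acts as a timer, which the counter itself can restart.

## 2 Methodology

### Markovian network loading

A network is a finite directed graph with destination $d$. Self-loops are allowed. Link $a$ has head $a^+$ and utility $u(a)$, the negative of its cost. Value vectors satisfy $V(d)=0$, and $\|\cdot\|$ is the maximum norm.

Each node $s\ne d$ has a surplus $H_s$ satisfying conditions (A1)–(A3) of Yao & Zhang (2026): it is convex and $C^1$, its gradient is a probability vector, and $H_s(Q+t\mathbf 1)=H_s(Q)+t$. With $Q_s(V)_a=u(a)+V(a^+)$ and $H_s^*$ the convex conjugate, the Bellman operators are

$$T_*V(s)=H_s(Q_s(V)),\qquad T_\pi V(s)=\pi(\cdot|s)^\top Q_s(V)-H_s^*(\pi(\cdot|s)). \tag{1}$$

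A policy is *proper* if it reaches $d$ almost surely. We write $P_\pi$ for its transition matrix and $V_\pi$ for its value.

**Assumption 1** (Margin)**.** There is a proper policy $\pi_0$ with finite value, and $T_*\mathbf 0\le-\eta\mathbf 1$ for some *margin* $\eta>0$.

This is Assumption 4 of Yao & Zhang (2026), with the slack given a name. By their Proposition 6, $T_*$ has a unique fixed point $V_*$, its greedy policy $\pi_*$ is proper, and $V_\pi\le V_*\le\mathbf 0$ for every proper $\pi$. MPI with depth $m\in\{1,2,\dots,\infty\}$ computes

$$V_0=V_{\pi_0},\qquad \pi_{k+1}=\nabla H(Q(V_k)),\qquad V_{k+1}=T_{\pi_{k+1}}^mV_k. \tag{2}$$

The case $m=\infty$ is exact policy iteration. The error is $E_k=\|V_*-V_k\|$.

Replacing $u(a)$ by $u(a)+W(a^+)-W(s)$ on each link $a$ out of $s$ subtracts $W$ from all values and iterates, and changes no policy (Ng et al., 1999). Hence any $W$ with $T_*W\le W-\eta\mathbf 1$ yields margin $\eta$ after this *change of potential*.

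**Lemma 2** (Basic bounds)**.** *Under Assumption 1, let $h=\|V_0\|/\eta$. Then:*

(i) *Monotonicity. $V_k\le T_*V_k\le V_{k+1}\le V_*$, and $V_k\le T_*^{mk}V_0$ for finite $m$.*

(ii) *Trip length. Under $\pi_{k+1}$ and under $\pi_*$, a trip has at most $h$ links in expectation.*

(iii) *Evaluation residual. $\mathbf 0\le T_{\pi_{k+1}}V_{k+1}-V_{k+1}\le(h\|V_0\|/m)\mathbf 1$.*

(iv) *Global rate. $E_k\le2^{-\lfloor k/\lceil2h\rceil\rfloor}E_0$.*

All proofs are given in the Appendix.

### Exponential lower bound under α-entmax

For $\alpha\in(1,2]$, the unit-scale entmax surplus is

$$H(Q)=\max_\pi\{\pi^\top Q+S(\pi)\},\qquad S(\pi)=\frac{1-\sum_a\pi_a^\alpha}{\alpha(\alpha-1)}, \tag{3}$$

where $\pi$ ranges over probability vectors. The case $\alpha=2$ is sparsemax.

**Theorem 3** (Exponential lower bound)**.** *Fix $\alpha\in(1,2]$. There is a constant $C$ such that, for every sufficiently large $n$, some network, node $Z$ and proper policy $\pi_0$ have the following properties.*

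(i) *Instance. There are at most $Cn$ nodes, each with out-degree at most five and surplus (3). Link costs lie in $(0,C]$, the margin is at least $2^{-Cn}$, and $\|V_0\|\le4$. For $\alpha=2$, the costs are dyadic rationals with at most $Cn$ bits.*

(ii) *Values. For every depth $m\in\{1,2,\dots,\infty\}$,*
$$V_*(Z)-V_k(Z)\ge1,\qquad 0\le k\le2^n.$$

(iii) *Flows. Let $m=\infty$ and place a unit load at $Z$. Some link carries flow one under $\pi_*$, and flow at most $2^{-n}$ under every $\pi_k$ with $k\le2^n$.*

The mechanism is visible at a single node. Suppose the node has an almost free loop, and its other links sit just at the threshold of being used. If one neighbor is slightly better than the node, an exact iteration multiplies the value gap by about $1/\alpha$. A much smaller advantage on another link has little effect until this gap has decayed to a comparable size. The node therefore waits for a time that we can prescribe, and the wait restarts whenever a different neighbor takes the lead.

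We give each bit of a binary counter such a timer, with longer waits for higher bits. Every increment reverses a clock signal, and the reversal restarts the timers. The lowest unset bit thus always moves first. The node $Z$ has the longest timer and waits for the entire count.

### Flat corners

Fast convergence follows when the curvature of the surplus is controlled by the variance under the current policy.

**Lemma 4** (One exact iteration)**.** *Suppose Assumption 1 holds. Let $\mu>0$ and $\xi\ge0$ be such that, for all $s$, all $Q$ and all vectors $e$ with entries in $[0,\mu]$,*

$$H_s(Q+e)-H_s(Q)-\pi^\top e\le\frac{\operatorname{Var}_\pi(e)}{2\mu}+\xi,\qquad\pi=\nabla H_s(Q). \tag{4}$$

*Then, for $m=\infty$,*

$$E_{k+1}\le\xi h+\begin{cases}E_k-\mu/2,&E_k\ge\mu,\\ E_k^2/(2\mu),&E_k\le\mu.\end{cases}$$

The proof sums variances along a trip, as in the total-variance arguments of Azar et al. (2013).

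To combine (4) with exact zeros, fix $q\ge1$. Let $f(x)=\exp(1-x^{-q})$ for $x>0$, and $f(x)=0$ otherwise. With $F(x)=\int_{-\infty}^xf$, define the *flat surplus*

$$H^{(q)}(Q)=\min_{t\in\mathbb R}\Big\{t+\sum_aF(Q_a-t)\Big\}. \tag{5}$$

**Theorem 5** (Polylogarithmic loading with corners)**.** *Suppose Assumption 1 holds, all out-degrees are at most $A$, $m=\infty$, and $0<\varepsilon\le1/4$.*

(i) *Corners. $H^{(q)}$ is $C^\infty$ and satisfies (A1)–(A3). It gives zero probability to every link whose $Q$-value is at least one below the best.*

(ii) *Flat surplus. If every node uses $H^{(q)}$, then $E_k\le\varepsilon$ whenever*
$$k\ge8qE_0\Big(\log\frac{16A\|V_0\|}{\eta\varepsilon}\Big)^{1+1/q}+\log_2\log_2\frac1\varepsilon+2.$$

(iii) *Comparison with logit. If every node uses unit-scale logit, then $E_k\le\varepsilon$ whenever $k\ge8E_0+\log_2\log_2(1/\varepsilon)+2$.*

The exponent in (ii) can be made arbitrarily close to one. The next result shows that it cannot fall below one.

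**Proposition 6** (Logarithmic price of a corner)**.** *Let $H$ be a symmetric two-link surplus satisfying (A1)–(A3). Suppose that, for some $\theta,t_0>0$, the probability $\partial_2H(0,t-\theta)$ vanishes exactly when $t\le0$ and is convex on $[0,t_0]$. Then there is $c>0$ with the following property. For every sufficiently small $\eta$, some network of out-degree at most two, using $H$ at its two-link nodes, has margin $\eta$ and a proper $\pi_0$ such that $\|V_0\|\le4$ and, at every depth,*

$$E_k\ge2,\qquad 0\le k\le c\log(1/\eta).$$

*Every $H^{(q)}$ satisfies the hypothesis.*

## 3 Results and discussion

### Worst-case iteration counts

Table 1 collects the bounds. Entmax and the flat surplus both admit corner solutions, yet their worst cases are exponentially far apart.

Table 1: Worst-case number of exact iterations needed to reach error $1/4$, over networks with margin $\eta$, $\|V_0\|\le4$ and out-degree at most five.

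| Surplus | Exact zeros | Lower bound | Upper bound |
|---|---|---|---|
| Logit | No | – | $O(1)$ |
| Flat, fixed $q\ge1$ | Yes | $\Omega(\log(1/\eta))$ | $O(\log^{1+1/q}(1/\eta))$ |
| Entmax, fixed $\alpha\in(1,2]$ | Yes | $\eta^{-\Omega(1)}$ | $O(1/\eta)$ |

Entmax is $C^2$ for $\alpha<2$. The optional smoothness condition (A4) of Yao & Zhang (2026) therefore does not prevent the lower bound, which covers their experimental choice $\alpha=1.5$.

### Scope of the lower bound

Theorem 3 concerns MPI from a chosen initial policy. It does not say that loading is hard for other algorithms. By Lemma 2(iv), any such example with bounded values needs an exponentially small margin, so it is consistent with good performance on benchmark networks. A residual test may stop MPI before iteration $2^n$, but the returned values then have error at least one.

We use the normalization (3) of Peters et al. (2019). The sparsemax formula displayed by Yao & Zhang (2026) is smaller by $1/2$ at unit scale. Adding $1/2$ to every utility gives the same operators and margin in their normalization, although some utilities then become positive.

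## 4 Conclusions

Under entmax, the global convergence of MPI admits no bound polynomial in the network size and $\log(1/\eta)$, at any fixed evaluation depth. A surplus whose probabilities leave zero much more slowly keeps the corner solutions. For bounded values and out-degrees, it brings exact policy iteration to a nearly logarithmic dependence on $1/\eta$. The exact power of $1/\eta$ for entmax remains open.

## Appendix: Proofs

### A.1 Proof of Lemma 2

Suppose $V_0\le V_k\le T_*V_k$ and $V_k\le V_*$, as holds for $k=0$. Let $\pi=\pi_{k+1}$. The sequence $T_\pi^tV_k$ increases with $t$ and is bounded by $T_*^tV_k\le V_*$. This gives (i) and the induction hypothesis at $k+1$.

From $V_k\le T_\pi V_k$ and $T_\pi\mathbf 0\le-\eta\mathbf 1$, we obtain $(\mathbb I-P_\pi)(-V_k)\ge\eta\mathbf 1$. Multiplying by $P_\pi^t$ and summing gives $\eta\sum_tP_\pi^t\mathbf 1\le-V_k$. The same argument applies to $\pi_*$ and $V_*$, which proves (ii).

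For finite $m$, the residual in (iii) equals $P_\pi^m(T_*V_k-V_k)$, and for $m=\infty$ it is zero. Also $V_*-V_{k+1}\le P_{\pi_*}(V_*-V_k)$. Markov's inequality for the trip length now gives (iii) and (iv). ∎

### A.2 Building blocks

In A.2–A.5, put $\theta=1/(\alpha-1)\ge1$ and $\lambda=1/\alpha\in[1/2,1)$.

A *gate* $v$ with parameter $\delta>0$ has a self-loop of utility $-\delta$ and at most four *exits* of utility $-\delta-\theta$. Exit $a$ has *gap* $x_a=V(a^+)-V(v)$. It is *active* if it has positive greedy probability. If a policy has total exit probability $p$, then

$$T_\pi V(v)-V(v)=\sum_a\pi_ax_a-\Gamma-\delta,\qquad \Gamma=\lambda\theta\Big[\alpha p-1+(1-p)^\alpha+\sum_a\pi_a^\alpha\Big], \tag{6}$$

with sums over exits. Since $1-\alpha p\le(1-p)^\alpha\le(1-p)(1-(\alpha-1)p)$, we have $0\le\Gamma\le\theta p^\alpha$.

If a proper policy uses only one exit, its value has gap $(\delta+\Gamma)/p$ on that exit. This is at most $2\theta\delta^{1-\lambda}$ for $p=\delta^\lambda$, and exceeds one for $p=1$. Thus *every gap in $[2\theta\delta^{1-\lambda},1]$ can be prescribed by the choice of $p$*.

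**Lemma 7** (Gates)**.** *Suppose $V(v)\le T_*V(v)$ and the largest gap $\bar x$ is at most one. Let $\pi$ be greedy at $V$. Then $p>0$. The weights $\rho_a=\pi_a/p$ vanish when $x_a\le0$, and satisfy $\rho_ax_b\le\rho_bx_a$ when $0<x_a\le x_b$.*

*If $V'$ has gaps $x'_a$ and residual $r=T_\pi V'(v)-V'(v)\ge0$, then*

$$-2\theta^2\bar x^{\theta}\,\mathbf 1[\alpha<2]\;\le\;\sum_a\rho_a(x'_a-\lambda x_a)\;\le\;4\theta\delta^{1-\lambda}, \tag{7}$$

*where the upper bound requires $r\le\delta$.*

*Proof.* The optimality conditions for (3) give a number $\kappa\ge0$ with

$$\pi_a=\big((x_a-\kappa)_+/\theta\big)^\theta,\qquad1-p=(1-\kappa/\theta)_+^\theta.$$

By (6), $\delta\le p\bar x$. Hence $p>0$ and $0<\kappa<\bar x$, and the claims about $\rho$ follow. We also have $\kappa/\theta\le p\le\kappa$ and $\kappa-p\le\kappa^2/2$.

Substituting $\theta\pi_a^\alpha=\pi_a(x_a-\kappa)$ and $(1-p)^{\alpha-1}=1-\kappa/\theta$ gives $\Gamma=\lambda\sum_a\pi_ax_a-\lambda(\kappa-p)$. Applying (6) to $V'$ yields

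$$\sum_a\rho_a(x'_a-\lambda x_a)=\frac{\delta+r-\lambda(\kappa-p)}p.$$

For $\alpha=2$ we have $\kappa=p$. In general, $(\kappa-p)/p\le\theta^2p/2\le2\theta^2\bar x^\theta$. This proves the lower bound.

Finally, $\bar x\le\kappa+\theta p^{\alpha-1}\le2\theta p^{\alpha-1}$. Therefore $\delta\le2\theta p^\alpha$ and $\delta/p\le2\theta\delta^{1-\lambda}$, which proves the upper bound. ∎

Let $\bar\pi$ be a positive probability vector with at most three entries. A *mixer* with *target* $\sum_a\bar\pi_aV(a^+)+c$ is a node with utilities

$$u_a=\theta\bar\pi_a^{\alpha-1}-H(\theta\bar\pi^{\alpha-1})+c.$$

Thus $\nabla H(u)=\bar\pi$ and $H(u)=c$. Under the policy $\bar\pi$, the value of the mixer equals its target.

**Lemma 8** (Mixers)**.** *Suppose $V$ and $V'$ lie in $[-x,x]$ at the heads of a mixer $v$, and $\pi$ is greedy at $V$. Then $T_\pi V'(v)$ is within $8x^2$ of the target evaluated at $V'$.*

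*Proof.* The function $-S$ is 1-strongly convex, so $\nabla H$ is 1-Lipschitz in the Euclidean norm. Let $z,z'$ be the vectors of head values. Then $T_\pi V'(v)=H(u+z)+\nabla H(u+z)^\top(z'-z)$. This differs from $c+\bar\pi^\top z'$ by at most $\|z\|_2^2/2+\|z\|_2\|z'-z\|_2\le8x^2$. ∎

The last block works for any symmetric two-link surplus. A *chain* attached to a node $Z$ consists of nodes $B_0,\dots,B_J$. Node $B_0$ has one link, to $d$, and value 2. For $l\ge1$, node $B_l$ has links to $Z$ and $B_{l-1}$, both of utility $-H(0,0)$. Hence

$$T_*V(B_l)=V(Z)+\chi\big(V(B_{l-1})-V(Z)\big),\qquad\chi(t)=H(0,t)-H(0,0).$$

The function $\chi$ is convex and $C^1$, with slopes in $[0,1]$ and $\chi'(0)=1/2$. We can therefore fix $\beta\in[1/2,1)$ with $\chi(t)\le\beta t$ on $[0,3]$. We can also fix a power $\beta_0$ of $1/2$ with $\chi(-t)\le-2\beta_0t$ on $[0,1/2]$.

**Lemma 9** (Chains)**.**

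(i) *If $V\le T_*V$ and $V(Z)\ge-1$, then $V(B_l)-V(Z)\le3\beta^l$.*

(ii) *If a proper policy $\pi$ is uniform on the chain, then $V_\pi(B_l)-V_\pi(Z)=2^{-l}(2-V_\pi(Z))$.*

(iii) *If $W(Z)=3$ and $W(B_l)=3-\beta_0^l/2$, then $T_*W(B_l)\le W(B_l)-\beta_0^l/2$.*

*Proof.* Parts (i) and (ii) follow by induction on $l$. For (iii), $T_*W(B_0)=2$, and $T_*W(B_l)=3+\chi(-\beta_0^{l-1}/2)\le3-\beta_0^l$ for $l\ge1$. ∎

### A.3 The network

**Parameters.** Let $K$ be a large power of two depending only on $\alpha$, and then let $n$ be large. Constants in $O(\cdot)$ in A.4 do not depend on $K$. Terms $o(1)$ refer to $n\to\infty$, uniformly over levels and iterations. Set

$$\gamma=\frac{1-\lambda}{16},\qquad b=\frac\gamma2,\qquad\nu=4^{-n},\qquad R=2^{n+1},$$

$$\tau_i=\nu K^{-n-i},\qquad w_i=2^{-i}\tau_i,\qquad\Lambda=K\tau_1,\qquad\iota=w_n^2,\qquad\zeta=w_n^3.$$

Choose $\sigma,\delta,J,\delta_Z$ in this order, with $J$ the smallest integer and the others the largest powers of $1/2$ such that

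$$\begin{gathered}16\sigma R^2\le\zeta,\qquad2\theta^2(2\sigma R)^\theta\,\mathbf 1[\alpha<2]\le\sigma\zeta,\qquad8\theta\delta^{1-\lambda}\le\sigma\zeta,\\ \bar y:=3\beta^J\le2^{-n-2}\delta^2,\qquad2\theta\delta_Z^{1-\lambda}\le2^{-J-1}.\end{gathered} \tag{8}$$

This is possible because $\theta>1$ when $\alpha<2$. We have $J=O(n)$, and $\sigma,\delta,\delta_Z$ are all $2^{-O(n)}$. In targets and throughout A.4, values are measured in units of $\sigma$, and the name of a node also denotes its value.

**Counter.** Nodes $X_{n+1}$ and $Y_{n+1}$ each have one link, to $d$, and have values $2^n$ and $0$. For $i=1,\dots,n$, level $i$ has the two *inputs* $X_{i+1},Y_{i+1}$ and the following nodes. All its gates have parameter $\delta$.

- A mixer $Y_i$ has target $(X_{i+1}+Y_{i+1})/2$.
- Three mixers, called *lures* and indexed by $r\in\{-1,0,1\}$, have targets
$$(1-2\nu)X_i+\nu(1+r)X_1+\nu(1-r)Y_1-b+\nu\gamma\,\mathbf 1[r=0]. \tag{9}$$
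Zero weights are omitted and repeated heads are merged.
- Each input $I$ has a gate $G$, called its *guard*. The guard has an exit to each lure. It also has a *weak exit* to a private mixer with target $(1-w_i)G+w_iI$.
- A gate $X_i$ has exits to the two guards.

**Probe.** The node $Z$ is a gate with parameter $\delta_Z$ and an attached chain. Its exits lead to the three lures of level $n$ and to $B_J$. No link leads from the counter to the probe.

**Potential.** Set $W=\sigma(2^n+n+2-i)\le\sigma R$ on all nodes of level $i$, including $i=n+1$. On the probe, use Lemma 9(iii).

At $W$, every gap is nonpositive, so $W-T_*W$ equals $\delta$ or $\delta_Z$ at each gate. At $X_{n+1}$ and $Y_{n+1}$ it is at least $\sigma$. At $Y_i$, at a lure and at a private mixer, $W$ exceeds the target by at least $\sigma$, $\sigma b/2$ and $\sigma w_i$, respectively. By Lemmas 8 and 9, the change of potential gives margin $\delta$ on the counter and margin $2^{-O(n)}$ on the whole network. We analyze the iterates before this change.

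**Initial policy.** Mixers use $\bar\pi$, and the chain uses the uniform policy. Each gate uses its loop and one exit, with a prescribed gap.

- Level $n$ selects the input $Y_{n+1}$, and each level $i<n$ selects $X_{i+1}$.
- Gate $X_i$ exits to the guard of the selected input, and that guard takes its weak exit. Both gaps are $\sigma\zeta$.
- The other guards and $Z$ exit to lure $-1$, with gap $2\sigma\Lambda$.

This policy is proper. In units of $\sigma$, it gives $X_i=o(1)$ and $Y_i=2^{i-1}+o(1)$ for $i\le n$, and every value is at least $-1$. By Lemma 2(i), all counter values remain in $[-R,R]$.

### A.4 The counter

Assume $m\ge\delta^{-2}$. Lemma 2(iii), applied to the counter alone, bounds its evaluation residuals by $\delta$. By (8) and Lemmas 7 and 8, the following hold at every iteration, in units of $\sigma$:

- every mixer of the counter is within $\zeta$ of its target;
- every gate of the counter satisfies $|\sum_a\rho_a(x'_a-\lambda x_a)|\le\zeta$.

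A prime denotes the next iteration.

**Lags.** Put $D_i=X_i-Y_i$, and call $D=D_1$ the *clock*. Let $L_i$ be the largest of the targets (9). Since $\nu R\to0$, we have $L_i=X_i-b+o(1)$. The target of lure $r$ is $L_i-\Delta_r$, where

$$\Delta_{\pm1}=\nu\big(\max\{|D|,\gamma\}\mp D\big),\qquad\Delta_0=\nu\big(\max\{|D|,\gamma\}-\gamma\big).$$

For the guard $G$ of input $I$ at level $i$, define its *lag* $\ell=L_i-G$ and put $\Delta_*=L_i-I$. Up to errors of at most $\zeta$, its gaps are $\ell-\Delta_r$ and $w_i(\ell-\Delta_*)$. Normalize $(\rho_{-1},\rho_0,\rho_1,w_i\rho_*)$ to a probability vector $\omega$. The normalizing sum lies in $[w_i,1]$, so

$$\ell'=\sum_{a\in\{-1,0,1,*\}}\omega_a\big[\lambda(\ell-\Delta_a)+\Delta'_a\big]+O(\iota),\qquad\omega_a>0\ \Rightarrow\ \ell-\Delta_a>-\iota. \tag{10}$$

In particular, $G\le\max\{I,L_i\}+\iota$. Also, $\omega_*=0$ implies $\ell'\ge-O(\iota)$.

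Call the guard *shielded* if $\omega_*=0$, or if $\ell\ge4\tau_i$ and $|\Delta_*|,|\Delta'_*|\le2^{i+1}$. In the second case the weak gap is smaller than the largest lure gap, so $\omega_*\le w_i$. A shielded guard therefore satisfies

$$\ell'=\lambda\ell+\sum_r\omega_r(\Delta'_r-\lambda\Delta_r)+O(\tau_i). \tag{11}$$

Its lures have total weight at least $3/4$. The lure with the largest gap has weight at least $1/4$ and $\Delta_r\le2\zeta$. Thus $\sum_r\omega_r\Delta_r\le3\ell/4+O(\iota)$, and

$$\ell'\ge\frac\lambda4\ell+\sum_r\omega_r\Delta'_r-O(\tau_i), \tag{12}$$

$$\ell'\le\frac{3+\lambda}4\ell+2\nu|D'-D|+O(\tau_i). \tag{13}$$

Suppose in addition that $D,D'$ are both at least $1/2$ or both at most $-1/2$. If $\ell\le\nu/4$, only the lure indexed by the sign of $D$ can be active. Using (12) when $\ell>\nu/4$, we obtain

$$\ell'=\lambda\ell+O(\tau_i)\ \text{ if }\ell\le\nu/4,\qquad\ell'\ge\lambda\min\{\ell,\nu/16\}-O(\tau_i)\ \text{ in all cases}. \tag{14}$$

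Define the lag of $Z$ as $L_n-Z$. By Lemma 9(i) and (8), its gap to $B_J$ never exceeds $\tau_{n+1}$. When its lag is at least $4\tau_{n+1}$, the lures carry at least half of its exit weight. Normalizing these weights and using the lower bound in (7) gives (11) with "$\ge$" and $i=n+1$. Hence *the lower bounds in (12) and (14) then also apply to $Z$*.

**States of the counter.** Level $i$ *follows* input $I$ if the guard $G$ of $I$ satisfies $|I-G|\le\nu$ and $|G-X_i|\le\nu$. The other guard is then *idle*. The level is *locked* if, in addition, the idle guard has lag at least $-\nu$.

In a locked level, $G$ has only its weak exit active, and $X_i$ has only its exit to $G$ active. Both $I-G$ and $G-X_i$ are then multiplied by $\lambda$, up to $O(\iota)$. Thus *a locked level follows the same input at the next iteration*.

A level that follows an input has

$$D_i=\pm D_{i+1}/2+O(\nu), \tag{15}$$

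with the plus sign when that input is $X_{i+1}$. If all levels follow inputs, then $|D_i|=2^{i-1}+O(\nu)$. Call a level *correct* if it follows its larger input, or equivalently if $D_i>0$.

An iteration is *ready* if:

- all levels are locked;
- every idle guard has lag in $[\Lambda,\nu/4]$, and $Z$ has lag at least $\Lambda$;
- the idle guards of incorrect levels have lag at most $C_0\Lambda$.

The constant $C_0\ge2$ is fixed in Step 4 below and depends only on $\alpha$. Iteration 0 is ready, and all its levels are incorrect.

**Lemma 10** (One increment)**.** *Suppose iteration $t$ is ready and $j$ is its lowest incorrect level. Then there is a ready iteration, at least two steps later, at which level $j$ is correct, all lower levels are incorrect, and the higher levels are unchanged. In between, the lag of $Z$ is at least $4\tau_{n+1}$.*

*Proof.* Let $I_+$ and $I_-$ be the larger and smaller inputs of level $j$, with guards $G_+$ and $G_-$. Let $\varsigma$ be the sign of $D$ at time $t$.

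*Step 1: waiting.* Let $t_1\ge t$ be the first time at which $G_+$ has lag at most $-\iota$. Put $\Lambda_k=\Lambda\lambda^{k-t}$, and let $t^*$ be the first time with $C_0\Lambda_k\le(1-\lambda)\tau_j/9$. Then $\Lambda_{t^*+1}\ge c\tau_j$ for some $c=c(\alpha)>0$.

We show by induction that, for $t\le k<\min\{t_1,t^*+1\}$, every level is locked and has idle lag at most $\nu/4$. When this holds, $\varsigma D$ and $\varsigma D'$ are $1+o(1)$, and there are three cases.

- An idle guard at a level $i<j$ has $\Delta_*=2^i-b+o(1)$. Hence $\omega_*=0$ and $\ell'\ge-O(\iota)$.
- The idle guards above level $j$, and $Z$, keep lag at least $\Lambda_k-O(\tau_{j+1})$ by (14). For large $K$ this is at least $c\tau_j/2\ge4\tau_{j+1}$, so (14) continues to apply.
- For $G_+$, the only lure that can be active is $\varsigma$, and $\Delta_*,\Delta'_*=-2^j-b+o(1)$. Thus (10) gives
$$\ell'\le\lambda\ell-(1-\lambda)2^j\omega_*+O(\iota). \tag{16}$$

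The bound $\nu/4$ persists by (14) and (16), which completes the induction.

If $t_1>t^*$, then (16) gives $G_+$ a lag of at most $(1-\lambda)\tau_j/8$ at time $t^*$. Its weak gap, which is at least $\tau_j-O(\iota)$, is then its largest gap. So $\omega_*\ge w_j/4$, and (16) gives $\ell'\le-\iota$. In either case $t_1\le t^*+1$.

At time $t_1$, level $j$ still follows $I_-$ and all other levels are locked. The idle guards above level $j$, and $Z$, have lag at least $c\tau_j/2$.

*Step 2: switching.* The conclusions of this step at time $k+1$ use only that the other levels are locked through time $k$. Steps 3 and 4 then verify that they are locked at time $k+1$.

Since the higher levels keep their inputs, $I_\pm$ stay within $O(n\nu)=o(1)$ of fixed numbers, and $I_+-I_-=2^j+o(1)$. At time $t_1$, no lure of $G_+$ is active, and $G_+\ge I_--b-o(1)$. Whenever no lure of $G_+$ is active, (10) reads

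$$(I_+-G_+)'=\lambda(I_+-G_+)+O(\iota). \tag{17}$$

Values never decrease, so $G_+\ge I_-+(1-\lambda)$ at all times $k>t_1$.

At such times, $X_j<\max\{G_+,G_-\}$ because some exit of $X_j$ is active. We also have $G_-\le\max\{I_-,X_j-b\}+o(1)$. If $X_j\ge G_+$, these two facts would give $X_j\le I_-+o(1)$, a contradiction. Hence $X_j<G_+$. It follows that $G_-<G_+$, that no lure of $G_+$ is active, and that $G_+\le I_++\iota$.

The exit from $X_j$ to $G_+$ thus has weight at least $1/2$. The gate relation, monotonicity and (17) give

$$X'_j-X_j\ge\tfrac12\big[(1-\lambda)(G_+-X_j)+G'_+-G_+\big]-\zeta\ge\tfrac{1-\lambda}2(I_+-X_j)-O(\iota).$$

Put $z=(I_+-X_j)/2^j$. Then $z=1+o(1)$ at time $t_1$, and for $k>t_1$,

$$-o(1)\le z\le1+o(1),\qquad z'\le\tfrac{1+\lambda}2z+o(1). \tag{18}$$

By (15), $\varsigma D=2z-1+o(1)$, and every guard of level $i$ has $|\Delta_*|\le2^{i+1}$.

After $O(1)$ steps, $X_j\ge I_-+1/2$, and the exit to $G_-$ is inactive from then on. Both $I_+-G_+$ and $G_+-X_j$ now contract by $\lambda$, up to $O(\iota)$. So level $j$ follows $I_+$ from some time $t_1+O(n)$ onward.

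*Step 3: restarting the timers.* Let $t_2$ be the first time after $t_1$ with $\varsigma D\le\gamma/2$. By (18), $t_2\le t_1+O(1)$.

For $t_1\le k<t_2$, an idle guard at a level $i<j$ has

$$\Delta_*=2^i\varsigma D-b+o(1)\ge\gamma/2-o(1).$$

Inductively, it has $\omega_*=0$ and, by (13), lag $O(\nu)$. Its level therefore stays locked. For large $K$, (12) keeps the lags of the higher idle guards and of $Z$ above $4\tau_{j+1}$ during these $O(1)$ steps. The higher idle lags are also $O(\nu)$ by (13).

We claim that at time $t_2$ all these guards, together with $Z$ and $G_-$, have lag at least $\gamma\nu/20$. Consider the step from $k=t_2-1$ to $t_2$. We first show:

$$\text{if }\ell<\gamma\nu/2,\text{ then every active lure has }\Delta'_r\ge\gamma\nu/2. \tag{19}$$

Lure $-\varsigma$ is inactive because $\Delta_{-\varsigma}\ge\gamma\nu$. Lure $\varsigma$ has $\Delta'_\varsigma\ge\gamma\nu/2$ by the definition of $t_2$. Lure 0 can be active only if $\varsigma D<2\gamma$. In that case $k>t_1$ and $z\ge1/2$, so (18) gives

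$$\varsigma D'\le2\gamma-(1-\lambda)/2+o(1)\le-2\gamma.$$

Thus $\Delta'_0\ge\gamma\nu$, which proves (19).

For the shielded guards and for $Z$, the claim follows from (12). Use its first term when $\ell\ge\gamma\nu/2$, and use (19) otherwise.

For $G_-$, apply (10) directly. Here $\Delta'_*=2^j(1-z')-b+o(1)\ge1/2$, and every active bracket is at least $-\iota$. If $\ell<\gamma\nu/2$, every active bracket is at least $\gamma\nu/2-\iota$ by (19). Otherwise, the weak exit or the lure with the largest gap has weight at least $1/4$, and its bracket is at least $\lambda\gamma\nu/2-O(\iota)$. The claim follows.

*Step 4: returning to a ready state.* From now on, regard $G_-$ as the idle guard of level $j$. As long as the lags of the idle guards and of $Z$ are at least $4\tau_1$, the idle guards are shielded and the other levels stay locked.

By (18), after $O(1)$ steps we have $\varsigma D\le-1/2$ and $|D'-D|\le(1-\lambda)/100$ at every step. Hence (12) and (13) give a time $t_3=t_2+O(1)$, not earlier than this, at which:

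- all these lags are at least $c_1\nu$;
- the lags of the idle guards other than $G_-$ are at most $\nu/4$.

Here $c_1\in(0,1/16]$ depends only on $\alpha$, and not on $C_0$ or $K$. From time $t_3$ on, (14) gives

$$c_1\nu\lambda^{k-t_3}-O(\tau_1)\le\ell\le\tfrac14\nu\lambda^{k-t_3}+O(\tau_1),$$

where the upper bound is asserted only for the idle guards other than $G_-$.

Let $t_4$ be the last time with $c_1\nu\lambda^{k-t_3}\ge2\Lambda$. For large $K$, the errors $O(\tau_1)$ are at most $\Lambda$. So all lags stay at least $\Lambda\ge4\tau_1$ through time $t_4$. At that time the upper bound is at most $C_0\Lambda$, with $C_0=1+1/c_1$.

Moreover, $t_4-t_3=n\log K/\log\alpha-O(1)$. For large $K$, this exceeds the $O(n)$ steps needed for level $j$ to follow $I_+$. It also exceeds the $O(n)$ steps in which (13) reduces the lag of $G_-$ from at most $2R$ to at most $\nu/4$.

Level $j$ is now correct, so $t_4$ is ready. No other level has changed its input. By (15), the sign of $D_i$ has reversed exactly for $i\le j$. ∎

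### A.5 Proof of Theorem 3

(i) Apply the change of potential from A.3. The bounds on size, degree and margin follow from the construction, and $\|W-V_0\|\le4$. The utilities are bounded. Since $H(Q)\ge\max_aQ_a$, a positive margin makes all costs positive. For $\alpha=2$, all utilities and all entries of $W$ are dyadic rationals with $O(n)$ bits.

(ii) We work in the original units, before the change of potential. Let $Z$ exit only to $B_J$, with gap $2^{-J-1}$, and let the chain be uniform. This policy is available by (8). By Lemma 9(ii) it has value $3/2$ at $Z$, so $V_*(Z)\ge3/2$. It remains to show that $V_k(Z)\le1/2$ for $k\le2^n$.

Suppose $m\ge\delta^{-2}$. Each application of Lemma 10 adds one to $\sum_i2^{i-1}\mathbf 1[\text{level }i\text{ is correct}]$. The lemma therefore applies $2^n-1$ times and covers at least $2^n$ iterations. Throughout, $Z$ has positive lag, so $V_k(Z)\le\sigma R\le1/4$.

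Suppose $m<\delta^{-2}$. Define $U^t=W$ on the counter, and set

$$U^t(B_0)=2,\qquad U^t(Z)=\sigma R+t\bar y,\qquad U^t(B_l)=U^t(Z)+3\beta^l\quad(l\ge1).$$

Lemma 9(i) gives $V_0\le U^0$. Every gap at $Z$ under $U^t$ is at most $\bar y$. So (6) and the choice of $\beta$ give $T_*U^t\le U^{t+1}$. By Lemma 2(i) and (8), $V_k(Z)\le\sigma R+mk\bar y\le1/2$.

(iii) At $V_*$, the lure gaps of $Z$ are negative, so every trip from $Z$ uses the link $B_0\to d$. Under $\pi_0$, no trip does. At $V_k$ with $k<2^n$, some lure gap of $Z$ is at least $\sigma\tau_{n+1}$, while its gap to $B_J$ is at most $\bar y$. By Lemma 7, the first exit from $Z$ under $\pi_{k+1}$ enters the chain with probability at most $\bar y/(\sigma\tau_{n+1})\le2^{-n}$. A trip that takes a lure never returns to the probe. ∎

### A.6 Proofs of Lemma 4 and Theorem 5

*Proof of Lemma 4.* Put $c=\min\{E_k,\mu\}$ and $\widetilde V=\max\{V_k,\,V_*-(E_k-c)\mathbf 1\}$. Both vectors in the maximum satisfy $V\le T_*V$, and hence so does $\widetilde V$. The vector $e=\widetilde V-V_k$ has entries in $[0,c]$.

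Fix a node $s$. Let $\pi=\pi_{k+1}$ and $r=T_*V_k(s)-V_k(s)\ge0$. Let $\bar e$ and $v$ be the mean and variance of $e(a^+)$ under $\pi(\cdot|s)$. By (4),

$$e(s)\le\bar e+r+v/(2\mu)+\xi.$$

The function $\varphi(x)=x^2/(2\mu)+(1-c/\mu)x$ has slopes in $[0,1]$ on $[0,c]$. Therefore

$$\varphi(e(s))\le\varphi(\bar e)+\frac v{2\mu}+r+\xi=\mathbb E_\pi\,\varphi(e(a^+))+r+\xi.$$

So $U=V_k+\varphi(e)$ satisfies $U\le T_\pi U+\xi\mathbf 1$. Lemma 2(ii) gives $U\le V_{k+1}+\xi h\mathbf 1$. Since $x-\varphi(x)$ is nondecreasing on $[0,c]$, we have entrywise

$$V_*-V_{k+1}\le E_k-c+e-\varphi(e)+\xi h\le E_k-c+\frac{c^2}{2\mu}+\xi h.\qquad∎$$

*Proof of Theorem 5.* (i) The minimizer $t$ in (5) is the unique solution of $\sum_af(Q_a-t)=1$. At this solution $\sum_af'(Q_a-t)>0$, so $t$ is a smooth function of $Q$. The gradient of $H^{(q)}$ is $\pi_a=f(Q_a-t)$. Convexity and translation equivariance follow from (5). Since $f(1)=1$, we have $t\ge\max_aQ_a-1$, which gives the zeros.

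(ii) Put $M=\log(16Ah/\varepsilon)$, $x_0=M^{-1/q}$ and $\mu=1/(2qM^{1+1/q})$. Since $h\ge1$, we have $M\ge2$. On $[x_0,\infty)$, $f'/f\le1/(2\mu)$. On $(-\infty,x_0]$, $f'$ is nondecreasing. Hence, whenever $|y-x|\le\mu$,

$$f'(y)\le\frac{\exp(1/2)\,f(\max\{x,x_0\})}{2\mu}\le\frac{f(x)+f(x_0)}\mu.$$

To bound $H^{(q)}(Q+e)$, use $t+\pi^\top e$ in (5). Expand each term $F$ to second order around $Q_a-t$. The first-order terms sum to zero, and (4) follows with $\xi=A\mu f(x_0)/2$. By the choice of $M$, $\xi h\le\mu\varepsilon/8$.

By Lemma 4, the error falls by at least $\mu/4$ per iteration while it is at least $\mu$. This takes at most $4E_0/\mu$ iterations. Afterward, $y=E_k/\mu\le1$ obeys

$$y'\le y^2/2+\varepsilon/8\le\max\{y^2,\varepsilon/4\}.$$

Two steps give $y\le1/4$, and at most $\log_2\log_2(1/\varepsilon)$ further steps give $y\le\varepsilon$. Since $\mu\le1$, the bound follows.

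(iii) Up to a constant, logit is (5) with $f=\exp$. The same expansion gives (4) with $\mu=1/2$ and $\xi=0$. ∎

### A.7 Proof of Proposition 6

We may assume $t_0\le1/2$. By moving a constant into the utilities, we may also assume $H(0,-\theta)=0$. Put $\psi(t)=H(0,t-\theta)$. We first show that

$$\psi\big(x-\psi(x)/\psi'(x)\big)\ge\psi(x)/4,\qquad0<x\le t_0. \tag{20}$$

Let $\hat x=x-\psi(x)/\psi'(x)$ and $p=\psi'(\hat x)/\psi'(x)<1$. The convex function $\psi'$ lies below its chord on $[\hat x,x]$, so $\psi(\hat x)\ge(1-p)\psi(x)/2$. To the left of $\hat x$ it lies above the extended chord, so $\psi(\hat x)\ge p^2\psi(x)/(2(1-p))$. The first bound proves (20) when $p\le1/2$, and the second when $p\ge1/2$.

Take a node $Z$ with an attached chain of length $J\ge3$. Give $Z$ a link to $B_J$ of utility 0 and a link to $d$ of utility $-\theta$. Then

$$T_*V(Z)=V(B_J)+\psi(-V(B_J)).$$

The potential in Lemma 9(iii) gives margin $\beta_0^J/2$. Before the change of potential, $V_*=2$ at every node other than $d$.

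Let $\pi_0$ be uniform on the chain and take $Z\to d$ with probability $\psi'(t_0)$. Put $x_k=-V_k(B_J)$ and $x_{-1}=t_0$. The inequality $V_k\le T_{\pi_k}V_k$ at $Z$ reads

$$\psi(x_{k-1})+\psi'(x_{k-1})(x_k-x_{k-1})\ge V_k(Z)-V_k(B_J), \tag{21}$$

with equality for $k=0$. Together with Lemma 9(ii), this gives $x_0\le t_0$ and then $V_0\ge-\mathbf 1$. Thus $\|W-V_0\|\le4$, and $x_k\le t_0$ for all $k$.

By Lemma 9(i), the right side of (21) is at least $-3\beta^J$. As long as $x_{k-1}>0$, convexity of $\psi$ and (20) give

$$\psi(x_k)\ge\psi(x_{k-1})/4-3\beta^J.$$

Hence $\psi(x_k)\ge4^{-k-1}\psi(t_0)-4\beta^J>0$ for $\Omega(J)$ iterations. During these iterations $V_k(B_J)<0$, so $E_k\ge2$. Now take the largest $J$ with $\beta_0^J/2\ge\eta$ and apply the change of potential.

For $H^{(q)}$, take $\theta=1$. The probability $p\in(0,1)$ solves $t=1+g(p)-g(1-p)$, where $g(p)=(1-\log p)^{-1/q}$. As $p\downarrow0$, $g''(p)\to-\infty$ while $g''(1-p)$ stays bounded. So $t$ is increasing and concave in $p$ near zero, and its inverse is convex. ∎
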